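# Optimal Exponents for Enclosing the Feasible Set in Robust BMI Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A volume guarantee for robust bilinear matrix inequality (BMI) optimization is studied. The feasible points whose objective value does not exceed a given level are to be covered by convex pieces whose volumes outside this set add up to at most $\rho$. The two groups of variables range over unit cubes of fixed dimensions $n\le m$. The matrix size and the parameter dependence are arbitrary, and no regularity is assumed. Let $\theta=\min\{2n,n+m-1\}$. If the pieces are the standard linear matrix inequality (LMI) relaxations over boxes, which Wada and Fujisaki use for randomized branch and bound, then the best choice of boxes needs $\Theta(\rho^{-\theta})$ pieces in the worst case. The same relaxation over products of parallelotopes lowers the exponent to $\max\{1,\theta/2\}$, up to a polylogarithmic factor. No choice of convex pieces gives a smaller exponent. For $n<m$, an explicit algorithm attains it.

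## 1 Introduction

Many design problems for uncertain systems lead to a BMI which has to hold for every value of a parameter. Sampling the parameter leaves finitely many constraints [2], but the problem remains nonconvex. Wada and Fujisaki [1] combine sampling with branch and bound over boxes. They describe the quality of the output by a volume: the set of feasible points that improve on it should be small. They do not bound the number of subproblems.

Branch and bound for BMIs goes back to [3]. LMI relaxations based on the McCormick inequalities [4] are studied in [5], branching on only one group of variables in [6], and robust quadratic programs in [7]. Estimates of the number of boxes, such as those for the cluster problem [8], concern the gap in the objective value and depend on the conditioning of the instance. Volume has been used to compare relaxations of a single product [9], and nonrectangular domains have been used to strengthen them [10]. We know of no earlier sharp bound on the number of convex pieces that is uniform over all robust BMIs. Uniformity matters here because the sampled constraints are random and the sets of interest are thin.

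In this paper, we ask how many convex pieces enclose the feasible points below a given objective level with total excess volume $\rho$. For fixed dimensions $n\le m$, we obtain the following worst-case exponents of $1/\rho$.

| Dimensions | LMI relaxations over boxes | LMI relaxations over products of parallelotopes, or arbitrary convex pieces |
|---|---|---|
| $n<m$ | $2n$ | $n$ |
| $n=m\ge2$ | $2n-1$ | $n-1/2$ |
| $n=m=1$ | $1$ | $1$ |

For boxes, the upper and lower bounds agree up to a constant. In the last column they agree up to a factor $O(\log^n(1/\rho))$, and up to a constant if $n\ge2$ and $m\le n+1$. Thus, unless $n=m=1$, the number of pieces required by the boxes of [1] can be reduced to about its square root, and no further.

Section 2 formulates the problem. Section 3 gives the bounds and the algorithm, Section 4 an example, and Section 5 concluding remarks. One upper bound is proved in the Appendix.

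## 2 Problem Formulation

Let $X=[0,1]^n$, $Y=[0,1]^m$ and $Z=X\times Y$, where $1\le n\le m$. Put $d=n+m$ and $\theta=\min\{2n,d-1\}$. We consider

$$
\min_{z=(x,y)\in Z}c^Tz\quad\text{s.t.}\quad F(z,\delta)\preceq0\quad\forall\delta\in\Delta, \tag{1}
$$

$$
F(z,\delta)=F_{00}(\delta)+\sum_ix_iF_{i0}(\delta)+\sum_jy_jF_{0j}(\delta)+\sum_{i,j}x_iy_jF_{ij}(\delta),
$$

with symmetric coefficient matrices. A level $\gamma\in\mathbb R\cup\{\infty\}$ is given, typically the value of a provisional solution. Let $S$ be the set of feasible points with $c^Tz\le\gamma$.

Let $\mathcal G$ consist of the functions $u^TF(\cdot,\delta)u$ for all $u$ and $\delta$, the functions $-z_i$ and $z_i-1$, and $c^Tz-\gamma$ if $\gamma$ is finite. Then
$$S=\{z:g(z)\le0\ \ \forall g\in\mathcal G\}.$$
Each $g$ is *biaffine*, that is, an affine function plus a form $q_g(z)=x^TQ_gy$.

Let $C=\prod_i[\underline x_i,\bar x_i]\times\prod_j[\underline y_j,\bar y_j]$ be a box. The LMI relaxation replaces $x_iy_j$ by a variable $w_{ij}$ subject to the McCormick inequalities. In terms of $E=W-xy^T$, these read

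$$
\begin{aligned}
E_{ij}&\le\min\{(x_i-\underline x_i)(\bar y_j-y_j),\ (\bar x_i-x_i)(y_j-\underline y_j)\},\\
-E_{ij}&\le\min\{(x_i-\underline x_i)(y_j-\underline y_j),\ (\bar x_i-x_i)(\bar y_j-y_j)\}.
\end{aligned}\tag{2}
$$

Let $R(C)$ be the set of $z\in C$ for which some $W$ satisfies (2) and $g(z)+\langle Q_g,E\rangle\le0$ for all $g\in\mathcal G$. These conditions are linear in $(z,W)$. Hence $R(C)$ is compact and convex, and $S\cap C\subseteq R(C)\subseteq Z$. If the $x$-sides of $C$ are at most $a$ and its $y$-sides are at most $b$, then (2) gives $|E_{ij}|\le ab/4$. Therefore

$$
g(z)\le\frac{ab}{4}\sum_{i,j}|(Q_g)_{ij}|\qquad(z\in R(C),\ g\in\mathcal G). \tag{3}
$$

A *skew box* is the product of a parallelotope in $\mathbb R^n$ and one in $\mathbb R^m$, both with interior points. Separate affine changes of $x$ and $y$ turn it into a box and keep all functions biaffine. This defines $R(C)$ for skew boxes.

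**Definition 1** An *enclosure with excess at most $\rho$* is a family of compact convex pieces $R_1,\dots,R_N$ such that
$$S\subseteq\bigcup_kR_k,\qquad \sum_k\operatorname{vol}(R_k\setminus S)\le\rho .$$
Let $N_{\rm conv}(\rho)$ be the supremum of the least such $N$ over all problems (1) and all levels, for given $n$ and $m$. Define $N_{\rm box}(\rho)$ and $N_{\rm skew}(\rho)$ in the same way, with the pieces restricted to sets $R(C)$ for boxes and for skew boxes, respectively.

Clearly $N_{\rm conv}\le N_{\rm skew}\le N_{\rm box}$. The relaxations at the leaves of any branch-and-bound tree over boxes form an enclosure. We treat relaxations as solved exactly and count pieces. Constants in $O$, $\Omega$ and $\Theta$ depend only on $n$ and $m$, and $\rho\to0$.

We use John's ellipsoid theorem and two facts about a convex body $K$ of dimension $k$. For an affine function $\psi$, let $w_K(\psi)=\max_K\psi-\min_K\psi$. First, the centroid $\bar y$ of $K$ satisfies the classical inequality

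$$
\max_K\psi-\psi(\bar y)\ge w_K(\psi)/(k+1). \tag{4}
$$

Second, if $G=\max_K|\psi|>0$, then

$$
\operatorname{vol}\{y\in K:|\psi(y)|\le\epsilon G\}\le4k\epsilon\operatorname{vol}K. \tag{5}
$$

To see (5), we may assume that $\epsilon\le1/2$ and that the set is nonempty, so $w_K(\psi)\ge G/2$. The cones from any level set of $\psi$ in $K$ to a maximizer and to a minimizer lie in $K$. Hence the density of $\psi$ under the uniform distribution on $K$ is at most $k/w_K(\psi)$, which gives (5).

## 3 Enclosures for Robust BMI Optimization

### 3.1 Lower bounds

We begin with a special case of an affine curvature inequality due to Oberlin [11]; see also [12]. We include a proof. Saddle surfaces were used to force many convex pieces by Chazelle [13].

**Lemma 1** Let $k\ge2$, $p=k/(k+2)$, and let $\phi$ be a nondegenerate quadratic form on $\mathbb R^k$. There is a constant $A$ such that every compact convex $K\subset\mathbb R^{k+1}$ satisfies
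$$\operatorname{vol}_k\{u:(u,\phi(u))\in K\}\le A(\operatorname{vol}K)^p.$$

*Proof:* Constants in this proof depend on $\phi$. If $K$ lies in a hyperplane, the left side is zero. Otherwise, by John's theorem, we may assume that $K$ is an ellipsoid
$$\{(u,w):|T^{-1}(u-u_0)|^2+(w-\psi(u))^2/\tau^2\le1\}$$
with $\psi$ affine. Its volume is a constant times $|\det T|\tau$. The points to be measured are of the form $u=u_0+T\xi$ with $|\xi|\le1$ and $|\phi(u)-\psi(u)|\le\tau$.

After a rotation of $\xi$, the function $\phi-\psi$ is $\sum_i\lambda_i\xi_i^2$ plus an affine function, where $|\lambda_1|\ge\dots\ge|\lambda_k|>0$. Since $\prod_i|\lambda_i|$ is a constant times $|\det T|^2$, we have $|\lambda_1\lambda_2|=\Omega(|\det T|^{4/k})$.

Fix $\xi_3,\dots,\xi_k$. The condition becomes
$$\big||\lambda_1|(\xi_1-r)^2-f(\xi_2)\big|\le\tau,$$
where $f$ is quadratic with leading coefficient $\pm\lambda_2$. The admissible $\xi_1$ have measure
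$$O\big(|\lambda_1|^{-1/2}\tau\max\{\tau,|f|\}^{-1/2}\big)=O\big(|\lambda_1|^{-1/2}\tau^p|f|^{1/2-p}\big).$$
Factor $f$ over $\mathbb C$. Since $0\le2p-1<1$, the Cauchy–Schwarz inequality gives $\int_{-1}^1|f|^{1/2-p}=O(|\lambda_2|^{1/2-p})$. Also $|\lambda_1|^{-1/2}|\lambda_2|^{1/2-p}\le|\lambda_1\lambda_2|^{-p/2}$. The required volume is therefore $O(|\det T|^{1-2p/k}\tau^p)$, and $1-2p/k=p$. ∎

**Theorem 1** The following statements hold.

1. $N_{\rm box}(\rho)=\Omega(\rho^{-\theta})$.
2. $N_{\rm conv}(\rho)=\Omega(\rho^{-\max\{1,\theta/2\}})$.

*Proof:* 1. Put $s=\sum_ix_i$ and $t=\sum_jy_j$. Consider

$$
\min\ s-t\quad\text{s.t.}\quad-\begin{bmatrix}1&(s+t)/2\\(s+t)/2&st\end{bmatrix}\preceq0, \tag{6}
$$

with any $\gamma\ge0$. Then $S=\{z\in Z:s=t\}$, and the relaxed matrix inequality is $(s-t)^2\le4\sum_{i,j}E_{ij}$. For a subset of the hyperplane $s=t$, let $\mu$ be the volume of its projection along a coordinate axis. This does not depend on the axis.

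Let $C$ be a box such that $P=C\cap S$ has $\mu(P)>0$. Let $a\le1$ be the largest width of $P$ in an $x$-coordinate, say $x_i$. Let $b\le1$ be its largest width in a $y$-coordinate, say $y_j$. Then

$$
\mu(P)\le\min\{a^nb^{m-1},a^{n-1}b^m\}\le(ab)^{\theta/2}. \tag{7}
$$

For the last step, use the first term if $m>n$ and the geometric mean if $m=n$.

Shrink $P$ by the factor $1/2$ about its centroid. By (4), each point of the shrunken set is at least $a/(2d)$ from both ends of the range of $x_i$ on $P$. It is likewise at least $b/(2d)$ from both ends of the range of $y_j$. Take $0\le\tau\le\sqrt{ab}/(4d)$. Decrease $x_i$ by $\tau$ if $a\ge b$, and increase $y_j$ by $\tau$ otherwise.

The new point has $s-t=-\tau\le\gamma$, and margins $a/(4d)$ and $b/(4d)$ remain. Hence (2) allows $E_{ij}=ab/(4d)^2\ge\tau^2$ with all other entries zero, and the point lies in $R(C)$. With (7), we obtain

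$$
\operatorname{vol}R(C)\ge2^{1-d}\mu(P)\frac{\sqrt{ab}}{4d}\ge\frac{\mu(P)^{1+1/\theta}}{2^{d+1}d}.
$$

The set $S$ has volume zero. If $N$ boxes cover it with excess at most $\rho$, Jensen's inequality gives

$$
\rho\ge\frac{\mu(S)^{1+1/\theta}}{2^{d+1}d}\,N^{-1/\theta}. \tag{8}
$$

2. We take $\gamma=\infty$. Note that a biaffine equation is a diagonal BMI of size two.

If $m=n+1$, use the equation $ny_{n+1}=\sum_{i\le n}x_iy_i$. Then $S$ is the graph of a nondegenerate form over $[0,1]^k$, where $k=2n=\theta$. Lemma 1 and Hölder's inequality give
$$1\le A\sum_{l=1}^N(\operatorname{vol}R_l)^p\le AN^{1-p}\rho^p,$$
so $N=\Omega(\rho^{-\theta/2})$. If $m>n+1$, use the same equation. By Fubini's theorem, the unused variables can be fixed so that the sections of the pieces have total volume at most $\rho$.

If $m=n\ge2$, write $x=(x',x_n)$ and $y=(y',y_n)$, and use
$$n(1+x_n)y_n=1+x'^Ty'.$$
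The projective map $(\xi,\zeta,r,w)=(x',y',1,y_n)/(1+x_n)$ preserves convexity of subsets of $Z$ and has bounded Jacobian on $Z$. It sends $S$ to the graph of $w=(r^2+\xi^T\zeta)/n$ over a set of positive measure. After intersecting the pieces with $Z$, the preceding argument applies with $k=2n-1=\theta$.

If $m=n=1$, put $M=\lfloor1/(32\rho)\rfloor$ and require $(x-\delta)(y-\delta)\ge0$ for $\delta\in\{0,1/M,\dots,1\}$. Then $S$ consists of $M$ squares along the diagonal. Consider a line $y=x+u$ with $1/(2M)\le u\le3/(4M)$, and measure length by $x$. It meets $S$ in $M$ intervals of length between $1/(4M)$ and $1/(2M)$, separated by gaps of length $u$. Thus every interval $I$ on this line satisfies $|I\cap S|\le|I\setminus S|+1/(2M)$. Summing over the pieces and integrating over $u$ gives
$$\rho\ge\frac1{4M}\Big(\frac14-\frac N{2M}\Big).$$
Hence $N\ge M/4$. ∎

Statement 1 needs no uncertainty and holds at the optimal level $\gamma=0$. The boxes only have to cover $S$, so it applies to every branching rule and every tightening of variable bounds that retains $S$. Moreover, the pair $(z,W)$ in the proof is the midpoint of two pairs $(z,xy^T)$ with $z\in C$. The bound therefore persists if (2) is replaced by the exact convex hull of these pairs.

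### 3.2 Upper bounds

The next two lemmas hold for any family $\mathcal G$ of biaffine functions. We scale each nonaffine member so that $\max_{i,j}|(Q_g)_{ij}|=1$. An *axis direction* is one of the $2d$ signed coordinate vectors. A *diagonal direction* is one of the $4nm$ vectors with one entry $\pm1$ in $x$, one entry $\pm1$ in $y$, and zeros elsewhere. For each nonaffine $g$ and each $z$, there is a diagonal direction $v$ with

$$
q_g(v)=1,\qquad\nabla g(z)^Tv\ge0. \tag{9}
$$

Indeed, choose an entry of $Q_g$ of modulus one, match its sign, and replace $v$ by $-v$ if necessary.

**Lemma 2** Let $U\subseteq Z$ be compact and $\kappa>0$. Suppose that, on $U$, the affine members of $\mathcal G$ are nonpositive and the others are at most $\kappa$. Then the following statements hold.

1. $\operatorname{vol}(U\setminus S)\le8nm\sqrt\kappa$.
2. If $\|\nabla g(z)\|_\infty\ge\lambda>0$ whenever $z\in U$ and $g(z)>0$, then $\operatorname{vol}(U\setminus S)\le2d\kappa/\lambda$.

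*Proof:* Let $U(v,r)$ be the Borel set of $z\in U$ such that $z+\tau v\notin U$ for all $\tau\ge r$. On each line in direction $v$, it occupies a parameter interval of length at most $r$. Thus $\operatorname{vol}U(v,r)\le r\|v\|_1$.

Let $z\in U$ and $g(z)>0$. Then $g$ is nonaffine, and (9) gives $g(z+\tau v)>\tau^2$ for $\tau\ge0$. Hence $z\in U(v,\sqrt\kappa)$ for a diagonal direction $v$. Under the hypothesis of statement 2, some axis direction $v$ gives $g(z+\tau v)>\lambda\tau$, so $z\in U(v,\kappa/\lambda)$. Summing over the directions proves both statements. ∎

Call a cube $C$ *inexact* if $R(C)\not\subseteq S$, and *exact* otherwise.

**Lemma 3** In the partition of $Z$ into cubes of side $h$, where $1/h\in\mathbb N$, at most $9d^3h^{1-d}$ cubes are inexact.

*Proof:* Rescale so that the cubes have side one, and normalize $\mathcal G$ again. By (3), every member is at most $nm/4\le d^2/16$ on the relaxation of any cube.

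For an inexact $C$, choose $z\in R(C)$ and a nonaffine $g$ with $g(z)>0$. Put $G=\|\nabla g(z)\|_\infty$. Let $v$ be an axis or diagonal direction and let $k\ge3d$ be an integer. A point of $C+kv$ has the form $z+kv+\xi$ with $\|\xi\|_\infty\le1$, and expansion gives
$$g(z+kv+\xi)>k\nabla g(z)^Tv+k^2q_g(v)-dG-kd-d^2/4 .$$
If $G\ge2d$, take an axis direction with $\nabla g(z)^Tv=G$. The right side is then at least $kd-9d^2/4$. If $G<2d$, take $v$ from (9), which makes it at least $k^2-kd-9d^2/4$. Both values exceed $d^2/16$. Thus $R(C+kv)=\emptyset$ for all $k\ge3d$.

Assign $C$ to this direction $v$. Each line of cubes in direction $v$ contains at most $3d$ cubes assigned to $v$, and there are at most $\|v\|_1h^{1-d}$ such lines. The total is at most $3d(2d+8nm)h^{1-d}\le9d^3h^{1-d}$. ∎

For $h$ a power of $1/2$, the *adaptive subdivision* starts from $Z$ and splits each inexact cube of side greater than $h$ into $2^d$ equal cubes. By Lemma 3, it has $O(h^{1-d})$ leaves. All inexact leaves have side $h$.

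**Theorem 2** The following statements hold.

1. $N_{\rm box}(\rho)=O(\rho^{-\theta})$.
2. If $d\ge4$, then $N_{\rm skew}(\rho)=O(\rho^{-(d-1)/2})$.

*Proof:* 1. Partition $X$ into cubes $B$ of side $a$ and use the boxes $B\times Y$. Apply Lemma 2 to the union of their relaxations, with $\kappa=nma/4$ from (3). The excess is $O(\sqrt a)$, so $O(\rho^{-2n})$ boxes suffice.

Alternatively, use the adaptive subdivision. Exact leaves have no excess. Lemma 2 with $\kappa=nmh^2/4$ bounds the excess of the other leaves by $O(h)$, so $O(\rho^{1-d})$ boxes suffice.

2. See the Appendix. ∎

If the gradients of the normalized constraints are bounded away from zero, statement 2 of Lemma 2 shows that boxes already give the exponent $\theta/2$. The loss is therefore caused by degenerate points, and skew boxes are needed only to deal with them.

### 3.3 A randomized algorithm with skew boxes

We first give a deterministic routine. It branches only on $x$, and it repeatedly fits the domain of $y$ to the result of the relaxation. The exchange of one coordinate at a time follows the construction of barycentric spanners [14].

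**Algorithm 1** Enclosure by refitting

**Require:** $J\in\mathbb N$. Put $a=2^{-J}$ and partition $X$ into cubes of side $a$. For each cube $B$, perform these steps.

1. Set $P:=Y$.
2. Use $y$-coordinates in which $P=[0,1]^m$. Let $K$ be the projection of $R(B\times P)$ onto the $y$-space.
3. Look for an index $j$ and a slab $\{y:\tau\le\phi^Ty\le\tau+1/2\}$ with $\phi_j=1$ that contains $K$. If there is none, go to Step 5.
4. Replace the constraint $0\le y_j\le1$ of $P$ by this slab. If fewer than $J$ replacements have been made, go to Step 2.
5. Output $R(B\times P)$.

Step 3 amounts to minimizing the convex function $\phi\mapsto w_K(\phi^Ty)$ over each of the $m$ hyperplanes $\phi_j=1$. An empty $K$ lies in every slab.

**Theorem 3** For every problem (1) and every level, Algorithm 1 outputs an enclosure with $2^{nJ}$ pieces and excess at most $2^{14}(nm)^4(J+1)2^{-J}$. In particular,
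$$N_{\rm skew}(\rho)=O\big(\rho^{-n}\log^n(1/\rho)\big).$$

*Proof:* The new $P$ in Step 4 contains $K$, so $S\cap(B\times Y)\subseteq B\times P$ holds throughout. Thus the pieces cover $S$. Each replacement halves $\operatorname{vol}P$. The cubes with $J$ replacements therefore contribute at most $a$ to the excess.

From now on, consider only cubes $B$ which leave the loop at Step 3, and let $K_B\subseteq Y$ be the final $K$. The piece lies in $B\times K_B$. Volumes are taken in the original coordinates.

*(a) The relaxation error.* In the final coordinates, $w_{K_B}(\phi^Ty)\ge\|\phi\|_\infty/2$ for all $\phi$. In particular, $K_B$ has interior points. For $g\in\mathcal G$, the gradient $\nabla_xg$ is an affine function of $y$ alone. Put
$$G_B(g)=\max_{y\in K_B}\|\nabla_xg(y)\|_\infty .$$
Applying the width inequality to the rows of $Q_g$ shows that its entries, in these coordinates, have modulus at most $4G_B(g)$. By (3), $g\le nmaG_B(g)$ on the piece. Moving $x$ within $B$ adds at most $naG_B(g)$. Hence

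$$
g\le\Lambda aG_B(g)\ \text{ on }B\times K_B,\qquad\Lambda=n(m+1). \tag{10}
$$

For $L\in\mathbb N$, call $B$ *$L$-flat* if there are $g_B\in\mathcal G$ and $x_B\in B$ such that
$$G_B(g_B)>0,\qquad g_B(x_B,y)\ge-LaG_B(g_B)\quad\forall y\in K_B.$$

*(b) A cube which is not flat has little excess.* Put $L_0=m(m+1)\Lambda$. If $L\ge L_0$ and $B$ is not $L$-flat, we claim that

$$
\operatorname{vol}\big((B\times K_B)\setminus S\big)\le(L_0/L)\operatorname{vol}(B\times K_B). \tag{11}
$$

Fix $x\in B$ and $g\in\mathcal G$ such that $g(x,\cdot)$ is positive somewhere on $K_B$. Then $G_B(g)>0$ by (10). Since $B$ is not $L$-flat, the width of $g(x,\cdot)$ on $K_B$ exceeds $LaG_B(g)$. Let $\bar y$ be the centroid of $K_B$ and $\tau=(m+1)\Lambda/L\le1$. By (4) and (10), $g(x,\cdot)\le0$ on $K'=(1-\tau)K_B+\tau\bar y$. The set $K'$ does not depend on $x$ or $g$, so $B\times K'\subseteq S$. Now (11) follows from $1-(1-\tau)^m\le m\tau$.

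*(c) Flat cubes carry little volume.* Let $V(L)$ be the sum of $\operatorname{vol}(B\times K_B)$ over the $L$-flat cubes. We claim that

$$
V(L)\le512\,n^3m\,a\,\big(2L+\Lambda(J+1)\big). \tag{12}
$$

We estimate pairwise overlaps, as in Córdoba's argument for Kakeya sets [15]. Let $B$ be $L$-flat and write $r(y)=\|\nabla_xg_B(y)\|_\infty$. Apply (5) to a component of $\nabla_xg_B$ that attains $G_B(g_B)$. It shows that $r(y)>G_B(g_B)/(8m)$ on at least half of $K_B$. Hence there are a signed coordinate vector $e_B\in\mathbb R^n$ and a set $T_B\subseteq K_B$ such that
$$\operatorname{vol}T_B\ge\frac{\operatorname{vol}K_B}{4n},\qquad e_B^T\nabla_xg_B(y)=r(y)>\frac{G_B(g_B)}{8m}\quad(y\in T_B).$$

Let $B'=B+kae_B$ be another $L$-flat cube with $k\ge16mL$. For $y\in T_B\cap K_{B'}$, inequality (10) for $B'$ gives
$$\Lambda aG_{B'}(g_B)\ge g_B(x_B+kae_B,y)\ge(k-8mL)\,a\,r(y)\ge ka\,r(y)/2>0.$$
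Thus $r(y)\le(2\Lambda/k)G_{B'}(g_B)$. Applying (5) in $K_{B'}$, we obtain

$$
\operatorname{vol}(T_B\cap K_{B'})\le(8m\Lambda/k)\operatorname{vol}K_{B'}. \tag{13}
$$

Fix a signed coordinate vector $e$ and a row of $2^J$ cubes parallel to it. Let $\mathcal B$ be the set of $L$-flat cubes in this row with $e_B=e$, and put $\nu=\sum_{B\in\mathcal B}\operatorname{vol}K_B$. Since $\operatorname{vol}Y=1$, the Cauchy–Schwarz inequality gives
$$\Big(\frac\nu{4n}\Big)^2\le\int_Y\Big(\sum_{B\in\mathcal B}1_{T_B}\Big)^2=\sum_{B,B'\in\mathcal B}\operatorname{vol}(T_B\cap T_{B'}).$$
Order each pair so that $B'=B+kae$ with $k\ge0$. Bound its term by $\operatorname{vol}K_{B'}$ if $k<16mL$, and by (13) otherwise. As $\sum_{k=1}^{2^J}1/k\le J+1$, the right side is at most $2\nu\,(16mL+8m\Lambda(J+1))$. Hence
$$\nu\le256n^2m\big(2L+\Lambda(J+1)\big).$$
There are $2na^{1-n}$ choices of $e$ and the row, and each cube has volume $a^n$. This proves (12).

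*(d) Summation.* Classify the cubes by the least $j\in\{0,\dots,J\}$ for which they are $2^jL_0$-flat. Class $j$ contributes at most $2^{1-j}V(2^jL_0)$ to the excess. This is trivial for $j=0$ and follows from (11) for $j\ge1$. Cubes in no class contribute at most $a$, again by (11). By (12), the total excess is at most
$$2a+2048\,n^3m\,(L_0+\Lambda)(J+1)a.$$
Since $L_0+\Lambda\le6nm^3$, the theorem follows. ∎

Theorem 3 does not depend on the number of constraints or on their conditioning. It can therefore be combined directly with the full randomization of [1, Lemma 1]. Let $P_\delta$ be a probability measure on $\Delta$, let $F$ be measurable in $\delta$, and let $c\ne0$.

**Algorithm 2** A randomized algorithm with an enclosure

**Require:** $\ell,k,J\in\mathbb N$.

1. Draw independently $\ell$ uniform points of $Z$ and $k$ parameters according to $P_\delta$.
2. Let $\hat z$ be a best drawn point that satisfies all sampled constraints, and set $\hat\gamma:=c^T\hat z$. If there is none, set $\hat z:=\text{Null}$ and $\hat\gamma:=\infty$.
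3. Run Algorithm 1 for the sampled constraints and the level $\hat\gamma$.

**Corollary 1** For given $\alpha,\beta,\rho\in(0,1)$, select
$$\ell\ge\frac1\rho\ln\frac1\beta,\qquad k\ge\frac1\alpha\ln\frac\ell\beta,\qquad\frac{2^J}{J+1}\ge\frac{2^{14}(nm)^4}{\rho}.$$
Then the following statements hold.

1. With probability at least $1-\beta$, either $\hat z=\text{Null}$ or $P_\delta\{F(\hat z,\delta)\preceq0\}\ge1-\alpha$.
2. The $2^{nJ}$ pieces always contain every feasible point of (1) with objective value at most $\hat\gamma$.
3. With probability at least $1-\beta$, their total volume is at most $2\rho$.

*Proof:* 1. A point with violation probability greater than $\alpha$ passes all samples with probability at most $e^{-\alpha k}\le\beta/\ell$. Take the union over the $\ell$ points.

2. Dropping constraints enlarges the feasible set.

3. Condition on the parameters. By Theorem 3, it suffices to bound by $\rho$ the volume of the sampled feasible set at the level $\hat\gamma$. If the whole sampled feasible set has volume at most $\rho$, we are done. Otherwise, since $c\ne0$, some level cuts off exactly the volume $\rho$. A drawn point falls in this part with probability at least $1-e^{-\rho\ell}\ge1-\beta$. ∎

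For fixed $n$ and the least admissible $J$, the numbers of pieces and replacements are polynomial in $m$ and $1/\rho$. They do not depend on $\alpha$, $\beta$ or the matrix size.

## 4 An Example

Consider (6) with $n=1$ and $m=2$. Then $S=\{z\in Z:x=y_1+y_2\}$, $\mu(S)=1/2$ and $\theta=2$. By (8), every enclosure by relaxations over boxes has
$$N\ge\frac1{18432\,\rho^2}.$$

Now divide $[0,1]$ into $M$ equal intervals $B$, and take the skew boxes
$$B\times\{y:0\le y_1\le1,\ y_1+y_2\in B\}.$$
They cover $S$, and each has volume $M^{-2}$, so the excess is at most $1/M$. For $\rho=10^{-6}$, therefore, $10^6$ skew boxes suffice, while more than $5\times10^7$ boxes are necessary.

## 5 Concluding Remarks

We have determined, for all fixed dimensions, the worst-case exponents for enclosing the feasible points of a robust BMI below a given level. The exponent is $\theta$ for LMI relaxations over boxes. It is $\max\{1,\theta/2\}$ for arbitrary convex pieces, and LMI relaxations over skew boxes attain this value up to a polylogarithmic factor.

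Three questions remain open. We do not know whether the logarithmic factor is needed when $n=1$ or $m\ge n+2$. Statement 2 of Theorem 2 is proved by compactness and gives no explicit constants. Finally, statement 2 of Theorem 1 concerns a prescribed level. It does not exclude fewer convex pieces for a method that first lowers the level to the optimal value.

## A Proof of Statement 2 of Theorem 2

We cover the degenerate points by a bounded number of small skew boxes and recurse in them. Let $d\ge4$ and $p=(d-1)/(d+1)$. Then
$$p>1/2,\qquad dp>d-2.$$
Call a set *negligible* if the interiors of countably many skew boxes $C_i$ can cover it with $\sum_i(\operatorname{vol}C_i)^p$ arbitrarily small. A countable union of negligible sets is negligible. Since $dp>d-2$, so is any set that can be covered by $O(h^{2-d})$ cubes of side $h$ for all small $h$.

**Lemma 4** Let $D\subseteq Z$. Suppose that for each $z=(x,y)\in D$ there is a matrix $Q_z\ne0$ such that

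$$
(x'-x)^TQ_z(y'-y)\le0\qquad\forall(x',y')\in D. \tag{14}
$$

Then $D$ is negligible.

*Proof:* First consider the points with $\operatorname{rank}Q_z\ge2$. We use the Lipschitz graph argument familiar from monotone sets [16]. The form $(\xi,\zeta)\mapsto\xi^TQ_z\zeta$ has at least two positive eigenvalues, so it is positive definite on a two-dimensional rational subspace $H$. For some $k\in\mathbb N$, it is then positive at all $v\ne0$ with $\operatorname{dist}(v,H)\le|v|/k$.

Group the points by the pair $(H,k)$. By (14), two points of one group satisfy $|z-z'|\le k\operatorname{dist}(z-z',H)$. Each of these countably many groups is thus a Lipschitz image of a bounded subset of $H^\perp$, which has dimension $d-2$. Hence it is negligible.

Next let $D_1$ be the set of points with $\operatorname{rank}Q_z=1$. For such a point, (14) reads $\psi(x')\chi(y')\le0$ on $D$. Here $\psi$ and $\chi$ are nonconstant affine functions which vanish at $x$ and $y$, respectively.

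Fix $\epsilon,h>0$. We maintain products of polytopes $X_i\times Y_i$ that cover $D_1$, starting with $X\times Y$. Suppose that one product contains a point $(x,y)\in D_1$ such that the ball of radius $h$ about $x$ lies in $X_i$, or the ball of radius $h$ about $y$ lies in $Y_i$. Then replace this product by
$$(X_i\cap\{\psi\ge0\})\times(Y_i\cap\{\chi\le0\})\quad\text{and}\quad(X_i\cap\{\psi\le0\})\times(Y_i\cap\{\chi\ge0\}).$$
The products still cover $D_1$. In each new product, one factor has lost at least half a ball of radius $h$. The depth of the process is therefore bounded, and it terminates.

At all times $\sum_i\operatorname{vol}X_i=\sum_i\operatorname{vol}Y_i=1$. Thus the final volumes $V_i=\operatorname{vol}(X_i\times Y_i)$ satisfy $\sum_i\sqrt{V_i}\le1$. We distinguish two kinds of final products.

- Those with $V_i\le\epsilon$ satisfy $\sum V_i^p\le\epsilon^{p-1/2}$. By John's theorem, each lies in the interior of a skew box of volume $O(V_i)$, or of arbitrarily small volume if $V_i=0$.
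- At most $\epsilon^{-1/2}$ products have $V_i>\epsilon$. In each of them, every point of $D_1$ has $x$ within $h$ of $\partial X_i$ and $y$ within $h$ of $\partial Y_i$. By convexity, $O(h^{1-n}h^{1-m})$ open cubes of side $h$ cover these points.

The resulting sum of $p$-th powers of volumes is $O(\epsilon^{p-1/2}+\epsilon^{-1/2}h^{dp-d+2})$. Choosing first $\epsilon$ and then $h$ makes it arbitrarily small. ∎

Normalize a family $\mathcal G$ as in Section 3.2. Let $D_\lambda$ be the set of $z\in Z$ at which all nonaffine members are at most $\lambda$, while some nonaffine member satisfies $g(z)\ge0$ and $\|\nabla g(z)\|_\infty\le\lambda$.

**Lemma 5** There are $\lambda\in(0,1]$ and $N_0\in\mathbb N$, depending only on $n$ and $m$, with the following property. For every family of biaffine functions, the closed $\lambda$-neighborhood of $D_\lambda$ in the maximum norm is covered by at most $N_0$ skew boxes with $\sum_i(\operatorname{vol}C_i)^p\le1/2$.

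*Proof:* Otherwise, for each $k$ there is a family for which $\lambda=1/k$ and $N_0=k$ fail. Its set $D^{(k)}=D_{1/k}$ is nonempty. Along a subsequence, the closures of these sets converge in the Hausdorff metric to a compact $D\subseteq Z$.

Let $z=(x,y)\in D$. Choose $z_k\in D^{(k)}$ with $z_k\to z$, and let $g_k$ be the member given by the definition of $D^{(k)}$ at $z_k$. Then $g_k(z_k)\to0$, $\nabla g_k(z_k)\to0$, and the matrices $Q_{g_k}$ are normalized. A subsequence of $g_k$ thus converges uniformly on $Z$ to $(x'-x)^TQ_z(y'-y)$ with $Q_z\ne0$. Since $g_k\le1/k$ on $D^{(k)}$, this limit satisfies (14).

By Lemma 4 and compactness, the interiors of finitely many skew boxes with $\sum_i(\operatorname{vol}C_i)^p\le1/2$ cover $D$. For large $k$, they number at most $k$ and cover the $1/k$-neighborhood of $D^{(k)}$. This is a contradiction. ∎

*Proof of statement 2 of Theorem 2:* Fix $\omega\in(0,1]$, and define the cost of a piece $R$ as $\omega+\operatorname{vol}(R\setminus S)$. We claim that there is a constant $A\ge1$, depending only on $n$ and $m$, with the following property. For every skew box $C$ of volume $V\ge\omega$, the set $S\cap C$ can be covered by relaxations over skew boxes at total cost at most $A\omega^{1-p}V^p$. We use induction on $\lfloor\log_2(V/\omega)\rfloor$.

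Choose coordinates in which $C$ is the unit cube, and normalize $\mathcal G$ in them. Let $C_i$ be the skew boxes of Lemma 5. Let $h$ be the largest power of $1/2$ with
$$h\le\frac{\lambda}{nm}\Big(\frac\omega V\Big)^{1/(d+1)},$$
and form the adaptive subdivision. Keep the exact leaves, and the inexact leaves that do not meet $D_\lambda$. The other leaves have side $h\le\lambda$ and meet $D_\lambda$, so the $C_i$ cover them.

Let $U$ be the union of the relaxations of the kept inexact leaves. By (3), all nonaffine members are at most $\kappa=nmh^2/4\le\lambda$ on $U$. Since $U$ misses $D_\lambda$, statement 2 of Lemma 2 applies. In the original coordinates, the kept leaves therefore cost
$$O(\omega h^{1-d}+Vh^2)\le A_0\,\omega^{1-p}V^p$$
for a constant $A_0$.

The original volumes $V_i$ of the $C_i$ satisfy $\sum_iV_i^p\le V^p/2$, and in particular $V_i<V/2$. If $V_i<\omega$, use $R(C_i)$ as one piece, at cost at most $2\omega\le2\omega^{1-p}V^p$. This is the only case when $V<2\omega$. If $V_i\ge\omega$, use the induction hypothesis. The total cost is at most
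$$(A_0+2N_0+A/2)\,\omega^{1-p}V^p,$$
so the claim holds with $A=2A_0+4N_0$.

Finally, take $C=Z$ and choose $\omega$ so that $A\omega^{1-p}=\rho$. The excess is at most $\rho$, and the number of pieces is at most
$$\rho/\omega=O(\rho^{-p/(1-p)})=O(\rho^{-(d-1)/2}).\qquad∎$$
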